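# Sharp overshoot in $L^p$-norms for boundary stabilization of space-time-varying parabolic PDEs with a Volterra term

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider 1-D parabolic PDEs with a spatial Volterra term whose kernel is bounded by $F$. For a fixed decay rate, a fixed bounded real reaction coefficient and any $p\in[1,+\infty]$, we determine the worst-case growth, as $F\to\infty$, of the least constant achievable by boundary control in an exponential $L^p$-estimate. For time-independent $C^1$ kernels and a separable $C^1$ reaction coefficient, its logarithm has exact order $F^{1/3}$, and backstepping attains this order. For real time-dependent kernels the exact order is $(F\log F)^{1/3}$. For complex time-dependent kernels it is $F^{2/5}$. The lower bounds hold for all controls. The last two upper bounds use open-loop controls and require only measurable coefficients.

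## 1. Introduction

Backstepping stabilizes many unstable parabolic PDEs at any prescribed rate. A standard model is
$$w_t=w_{xx}+c(x,t)w+\int_0^xf(x,y,t)w(y,t)\,dy .$$
Smyshlyaev and Krstic [2] treated time-independent coefficients. Chen, Zheng and Zhu [1] treated $c=c_1(x)+c_2(t)$ and $f=f(x,y)$ without a Gevrey condition. For every $p\in[1,+\infty]$ they obtained
$$\|w[t]\|_p\le \mathcal Ce^{-\lambda t}\|w_0\|_p,\qquad t\ge0. \tag{1}$$
Since $\lambda$ and $p$ are arbitrary, what can still be improved in (1) is the overshoot $\mathcal C$. This is also the constant in the continuous dependence on initial data. If $|f|\le F$, the kernel estimates of [1,2] give $\log\mathcal C=O(F)$. We ask how far this can be lowered by any control, and what changes when $f$ depends on time.

The dependence on other parameters has been studied more. Overshoots $e^{O(\sqrt\lambda)}$ are obtained in, e.g., [3], and limits on achievable input-to-state gains in [4]. For $f=0$ and $|c|\le M$, Carleman estimates give control costs $e^{O(M^{2/3})}$ [5,6]. Using Meshkov's complex-valued example [7], the exponent $2/3$ was shown to be optimal for systems in even dimensions [8]. General nonlocal terms were treated under analyticity or time-decay assumptions in [9,10]. We know of no earlier sharp result on the dependence on a Volterra kernel.

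There are two natural candidates for the order of $\log\mathcal C$:

- Parabolic scaling suggests $F^{1/3}$.
- A Carleman estimate with parameter $\tau$ gains $\tau^{3/2}$, while the Volterra term has weighted norm $F/\tau$. This suggests $F^{2/5}$.

The main contribution of this paper is that neither is correct for real time-dependent kernels:

- A maximum principle for real solutions gives the upper bound $(F\log F)^{1/3}$.
- An explicit example shows that the logarithm cannot be removed.

The two candidates are instead the exact orders for time-independent kernels and for complex kernels, respectively.

The difference between real and complex equations is familiar from the planar Landis problem. There, Kenig, Silvestre and Wang [11] used the similarity principle for $\bar\partial$-equations, and Logunov, Malinnikova, Nadirashvili and Nazarov [12] obtained the scaling exponent up to a logarithm. Our maximum principle uses a nonlinear version of the similarity principle. Our examples raise the frequency in small steps, as in [7].

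Section 2 states the main result. Section 3 treats time-independent kernels. Section 4 proves the maximum principle, and Section 5 derives controls from it. Section 6 gives the examples and completes the proof. Section 7 concludes.

**Notation.** We write $w[t]:=w(\cdot,t)$, and $\|\cdot\|_p$ for the spatial $L^p$-norm. Let $P:=\partial_t-\partial_x^2$, $z:=(x,t)$ and $Q_r:=[-r,r]^2$. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ and $\asymp$ are absolute. We fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,\frac18]$, $\chi(s)=s$ on $[\frac14,\frac34]$, and $\chi=1$ on $[\frac78,\infty)$.

## 2. Problem Setting, Main Result and Technical Line

### 2.1. Problem Setting and Main Result

For bounded measurable $c$ and $f$, consider weak solutions of
$$\begin{aligned}
&w_t=w_{xx}+c(x,t)w+\int_0^xf(x,y,t)w(y,t)\,dy,\qquad 0<x<1,\ t>0,\\
&w_x(0,t)=0,\qquad w_x(1,t)=U(t),\qquad w[0]=w_0 .
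\end{aligned}\tag{2}$$
Throughout, $\lambda>0$, $p\in[1,+\infty]$, and $c$ is real with $|c|\le M$. When $f$ is complex, the states and controls are complex too.

Let $\mathcal C_p(c,f)$ be the infimum of all $\mathcal C$ such that every $w_0\in C^1([0,1])$ admits a locally bounded control $U$ for which (1) holds.

**Theorem 2.1.** *There is $F_0=F_0(M,\lambda)$ such that the following statements hold for $F\ge F_0$. The implied constants depend only on $M$ and $\lambda$.*

*(i) Let $c=c_1(x)+c_2(t)$, where $c_1,c_2$ are $C^1$ and bounded by $M$. Over real time-independent $C^1$ kernels,*
$$\sup_{|f|\le F}\log\mathcal C_p(c,f)\asymp F^{1/3}.$$
*The upper bound is achieved by the feedback of [1].*

*(ii) Over real time-dependent kernels,*
$$\sup_{|f|\le F}\log\mathcal C_p(c,f)\asymp (F\log F)^{1/3}.$$

*(iii) Over complex time-dependent kernels,*
$$\sup_{|f|\le F}\log\mathcal C_p(c,f)\asymp F^{2/5}.$$

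**Remark 2.1.** For real kernels and all $M,F\ge0$ and $\lambda>0$, we prove
$$\log\mathcal C_p(c,f)\le C\Big(1+\sqrt\lambda+\sqrt{M\log(2+M)}+\big(F\log(2+F)\big)^{1/3}\Big). \tag{3}$$
No separability or time regularity is required, and the usual term $M^{2/3}$ is improved as well. We do not claim that the logarithm next to $M$ is necessary. The controls behind (3) and (iii) use the coefficients on a short future time window.

### 2.2. Technical Line

**Step 1:** estimate the backstepping kernels in a weighted norm. This gives the upper bound in (i).

**Step 2:** prove a weighted maximum principle for the adjoint equation. Near a weighted maximum, a real solution is close to the real part of a single wave. Its complex amplitude then satisfies an eikonal equation with a relative error of size $M/\tau^2+F/\tau^3$. We absorb this error into the weight, which costs a factor $\log\tau$. Duality then gives the controls.

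**Step 3:** construct time-periodic adjoint states that are exponentially small near the actuator. In the real example, each increase of frequency produces zeros of the amplitude. Near each zero we reverse the direction of spatial decay, so that the Volterra integral stays large. The reversal is spread over about $\log\tau$ dyadic scales, which gains the same factor $\log\tau$.

## 3. Size of the Backstepping Kernels

**Proposition 3.1.** *In the setting of Theorem 2.1(i), let $|f|\le F$ and $\sigma:=1+\sqrt{\lambda+4M}+F^{1/3}$. The feedback of [1] with $\lambda_0:=\lambda+2M$ gives (1) with $\mathcal C=(1+3\sigma^2e^{2\sigma})^2$.*

**Proof.** We recall the construction of [1,2]. The mutually inverse transformations
$$u=w+\int_0^xk(x,y)w(y)\,dy,\qquad w=u-\int_0^xl(x,y)u(y)\,dy$$
relate the closed loop to $u_t=u_{xx}-(\lambda_0-c)u$ with homogeneous Neumann conditions. For this system, $\|u[t]\|_p\le e^{-\lambda t}\|u[0]\|_p$.

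On $0\le y\le x\le1$, the kernels satisfy
$$\begin{aligned}
k_{xx}-k_{yy}&=(\lambda_0-c_1(x)+c_1(y))k+f+\int_y^xk(x,s)f(s,y)\,ds,\\
l_{xx}-l_{yy}&=(-\lambda_0-c_1(x)+c_1(y))l+f-\int_y^xf(x,s)l(s,y)\,ds,
\end{aligned}$$
where the last integral is ordered as in [2]. Both kernels equal $\lambda_0x/2$ on $y=x$ and have zero $y$-derivative on $y=0$.

Extend $k$ and the right-hand side $g$ of its equation evenly in $y$. By d'Alembert's formula,
$$k(x,y)=\frac{\lambda_0x}2+\frac14\int_0^{x+y}\!\!\int_0^{x-y}g\Big(\frac{a+b}2,\frac{a-b}2\Big)\,db\,da .$$
Let $W:=e^{\sigma(2x-|y|)}\ge1$ and $m:=\max|k|/W$. Since $\int_{|y|}^xW(x,s)\,ds\le W/\sigma$, we have $|g|\le(2\sigma^2m+F)W$.

Moreover, $W(\frac{a+b}2,\frac{a-b}2)\le e^{\sigma(a+3b)/2}$. Integrating, for $y\ge0$, gives
$$m\le\frac{\lambda_0}2+\frac{2\sigma^2m+F}{3\sigma^2}.$$
Hence $m\le3\sigma^2$ and $|k|\le3\sigma^2e^{2\sigma}$. The same bound holds for $l$, because $\int_y^xW(s,y)\,ds\le W/\sigma$. Both transformations therefore have $L^p$-operator norm at most $1+3\sigma^2e^{2\sigma}$. ∎

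## 4. A Maximum Principle for Real Solutions

For $\xi\in\mathbb C$, let $e_\xi(z):=e^{\xi x+\xi^2t}$ and $\zeta(z):=x+2\xi t$. Then $Pe_\xi=0$. Uniformly for $\xi$ in
$$\mathcal K:=\{|\xi|\le8,\ \operatorname{Im}\xi\ge2\},$$
we have $|\zeta(z)|\asymp|z|$. An inequality for $|P\phi|$ means that the distribution $P\phi$ is a function satisfying it a.e.

### 4.1. The Local Amplitude

Consider the map
$$(A,\eta)\mapsto(m_0,m_1,m_2,m_3),\qquad m_j:=\operatorname{Re}(A\eta^j).$$
It is a diffeomorphism from $\{A\neq0,\ \operatorname{Im}\eta>0\}$ onto an open cone $\mathcal O\subset\mathbb R^4$, and Prony's method gives its inverse. Indeed, $m_1^2-m_0m_2=|A|^2(\operatorname{Im}\eta)^2\ne0$, so the equations $m_{j+2}=am_{j+1}+bm_j$, $j=0,1$, determine $a,b$. Then $\eta$ is the root of $\eta^2=a\eta+b$ in the upper half-plane, and
$$A=\frac{m_1-\bar\eta m_0}{i\operatorname{Im}\eta}.$$

Fix a nonnegative mollifier $\varrho$ supported in $Q_1$, so concentrated that $|\int\varrho(z)e_\xi(-z)\,dz-1|\le\frac12$ for $|\xi|\le9$. For a real continuous $\phi$, let $\Omega$ be the open set where $(\partial_x^j(\varrho*\phi))_{j=0}^3\in\mathcal O$. The inverse map defines smooth functions $A(z)\ne0$ and $\eta(z)$ on $\Omega$. Put
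$$\mu_0:=\frac{A_t}A-\Big(\frac{A_x}A\Big)^2\quad\text{on }\Omega,$$
and
$$N:=\begin{cases}\max\{|\phi|/4,\ |A|\}&\text{on }\Omega\cap\{|\eta|\le9,\ \operatorname{Im}\eta\ge1\},\\ |\phi|/4&\text{elsewhere.}\end{cases}$$

The image of $\mathbb C\times\{|\eta|\le9,\ \operatorname{Im}\eta\ge1\}$ is a closed cone on which $|A|$ is continuous. Hence $N$ is upper semicontinuous. The formula for $A$ gives
$$|\phi(z)|/4\le N(z)\le C\max_{z+Q_1}|\phi|. \tag{4}$$
These definitions commute with translations. Multiplying $\phi$ by a positive constant multiplies $A$ and $N$ by that constant and leaves $\mu_0$ unchanged.

**Lemma 4.1.** *There are absolute constants $\varepsilon_0,C_*>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, $R:=\varepsilon^{-1/2}$ and $\xi\in\mathcal K$. Let $\phi$ be real and continuous, with $N(0)=1$ and*
$$|\phi|\le20|e_\xi|,\qquad|P\phi|\le20\varepsilon|e_\xi|\qquad\text{on }Q_R.$$
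*Then $Q_2\subset\Omega$, and on $Q_2$,*
$$N=|A|,\qquad|A_x/A-\xi|\le1,\qquad|\mu_0|+|\nabla\mu_0|\le C_*\varepsilon .$$

**Proof.** Interior estimates give $|\phi_x|\le C|e_\xi|$ on $Q_{R/2}$. Let $\tilde\phi$ be $\phi$ times a standard cutoff equal to $1$ on $Q_{R/3}$ and supported in $Q_{R/2}$. Then $g:=P\tilde\phi$ is real, is supported in $Q_{R/2}$, and satisfies
$$|g|\le C\big(\varepsilon+R^{-1}\mathbf 1_{\{|z|\ge R/3\}}\big)|e_\xi| .$$
Since $\tilde\phi$ has compact support, $\tilde\phi=G*g$, where $G$ is the fundamental solution in Lemma A.1.

Let $z\in Q_3$. The region $|z'|\le10$ contributes $O(\varepsilon)$ to $\int G(z-z')g(z')\,dz'$. For $|z'|\ge10$, the function $E$ of Lemma A.1 satisfies
$$E(z-z')=E(-z')-\frac{i\,\zeta(z)}{\pi\,\zeta(z')^2}+O(|z'|^{-3}).$$
As $g$ is real, the real part in Lemma A.1 can be taken outside the integral. Thus
$$\phi=\operatorname{Re}\big[(a+b\zeta)e_\xi\big]+O(\varepsilon+R^{-2})\quad\text{on }Q_3,$$
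with complex constants satisfying
$$|a|\le C(\varepsilon R+1)\le C,\qquad|b|\le C(\varepsilon\log R+R^{-1})\le C\varepsilon^{1/2}.$$

By (4) and $N(0)=1$, we have $|a|\ge C^{-1}$ for small $\varepsilon$. Put $\xi':=\xi+b/a$. Since $ae_{\xi'}=(a+b\zeta)e_\xi+O(|b|^2)$ on $Q_3$, we obtain
$$\phi=\operatorname{Re}(ae_{\xi'})+O(\varepsilon)\quad\text{on }Q_3 .$$
Consequently, $\varrho*\phi=\operatorname{Re}(a'e_{\xi'})+O(\varepsilon)$ in $C^5(Q_2)$, where $|a'/a-1|\le\frac12$.

On $Q_2$, the vector $(\partial_x^j\operatorname{Re}(a'e_{\xi'}))_{j=0}^3$ stays in a fixed compact subset of $\mathcal O$. Hence $Q_2\subset\Omega$, $\eta=\xi'+O(\varepsilon)$, and
$$A=a'e_{\xi'}+O(\varepsilon)\quad\text{in }C^2(Q_2).$$
In particular, $|A|>|\phi|/4$ on $Q_2$. All the assertions follow, because the expression defining $\mu_0$ vanishes for $a'e_{\xi'}$. ∎

### 4.2. Exclusion of Interior Maxima

Let
$$Z:=[-2,2]\times\Big[-\frac{20}\tau,\frac{20}\tau\Big],\qquad h(x,t):=\tau\Big(-3x-\frac{x^2}2+\frac{(\tau t)^2}{10}\Big). \tag{5}$$

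**Proposition 4.2.** *There are absolute constants $\theta,\tau_0>0$ with the following property. Suppose that*
$$\tau\ge\tau_0,\qquad\frac M{\tau^2}+\frac F{\tau^3}\le\frac{\theta^2}{\log\tau}. \tag{6}$$
*Let $\phi\not\equiv0$ be real and continuous on $Z$, with*
$$|P\phi|\le M|\phi|+F\int_x^2|\phi(y,t)|\,dy .$$
*Then $|\phi|e^{-h}$ does not attain its maximum over $Z$ at a point with $0\le x\le\frac32$ and $|t|\le19/\tau$.*

**Proof.** We choose $\theta$ small first and then $\tau_0$ large. Put
$$\varepsilon:=\frac{\theta^2}{\log\tau},\qquad L:=\frac{\theta\tau}{\log\tau}.$$

*Step 1: rescaling.* Suppose the maximum is attained at such a point $(x_0,t_0)$. Use $(\tau(x-x_0),\tau^2(t-t_0))$ as new variables, again called $(x,t)$. Subtract a constant from $h$ and normalize $\phi$ so that
$$h(0)=0,\quad|\phi(0)|=1,\quad|\phi|\le e^h,\quad|P\phi|\le\varepsilon\Big(|\phi|+\int_x^{\tau(2-x_0)}|\phi|\,dy\Big). \tag{7}$$
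The rescaled domain contains $Q_{2L}$. On that domain, $h_x\le-1$ and $|\nabla h|\le7$.

Let
$$\xi:=-(3+x_0)+i\sqrt{(3+x_0)^2-\tau t_0/5}.$$
Then $\operatorname{Re}\xi\le-3$, $\operatorname{Im}\xi\ge2.2$, $|\xi|\le7$, and
$$h=\operatorname{Re}(\xi x+\xi^2t)+\tau^{-1}\big(-x^2/2+t^2/10\big).$$
Expressing the quadratic part through $\zeta=x+2\xi t$ gives
$$h=\operatorname{Re}(\xi x+\xi^2t+\beta\zeta^2)-\alpha|\zeta|^2,\qquad|\beta|\le C/\tau . \tag{8}$$
Applying $(\partial_t-2\xi\partial_x)(\partial_t-2\bar\xi\partial_x)$ to both expressions yields $16\alpha(\operatorname{Im}\xi)^2=(4|\xi|^2-\frac15)/\tau$. Thus $\alpha\asymp1/\tau$.

*Step 2: the error term.* Let $\mathcal G$ be the set of $z\in Q_L$ such that $z+Q_1\subset\Omega$ and $|\mu_0|+|\nabla\mu_0|\le C_*\varepsilon$ on $z+Q_1$. The restriction of $\mu_0$ to $\mathcal G$ has supremum and Lipschitz constant at most $2C_*\varepsilon$.

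Extend its real and imaginary parts as Lipschitz functions, truncate them, and multiply by a cutoff. This gives $\mu:\mathbb R^2\to\mathbb C$, supported in $Q_{2L}$ and equal to $\mu_0$ on $\mathcal G$, with supremum and Lipschitz constant at most $C\varepsilon$. If $\mathcal G$ is empty, take $\mu=0$.

*Step 3: correction of the weight.* Consider the Banach space of continuous functions on $\mathbb R^2$ with finite norm
$$\|g\|_*:=\|g\|_{\mathrm{BMO}}+\sup_{z\ne z'}\frac{|g(z)-g(z')|}{|z-z'|^{1/2}}+L^{-1/2}\|g\|_{L^4}.$$
Compare $g(z)$ with its averages over the discs centered at $z$ with dyadic radii from $1$ to $L$. This gives a logarithmic inequality of Brezis–Gallouët–Wainger type, and hence a product estimate:
$$\|g\|_\infty\le C\log L\,\|g\|_*,\qquad\|g_1g_2\|_*\le C\log L\,\|g_1\|_*\|g_2\|_* . \tag{9}$$

The operator $\mathcal S:=\partial_x(\partial_t-2\xi\partial_x)^{-1}$ is a Fourier multiplier that is homogeneous of degree zero and smooth off the origin. Such multipliers are bounded on $L^4$, on BMO and on the homogeneous Hölder space of order $\frac12$ [13,14]. Thus $\|\mathcal Sg\|_*\le C\|g\|_*$, uniformly for $\xi\in\mathcal K$.

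Let $b$ be $2\beta\zeta$ times a standard cutoff equal to $1$ on $Q_L$ and supported in $Q_{2L}$. Then $\|b\|_*\le CL/\tau=C\theta/\log\tau$. By (9), the map
$$g\mapsto\mathcal S\big[(b+g)^2+\mu\big]$$
sends $0$ to an element of norm at most $C_0\varepsilon$, with $C_0$ absolute. On the ball of radius $2C_0\varepsilon$, its Lipschitz constant is $O(\theta)$. For small $\theta$ it therefore has a fixed point $g$ in that ball.

The field $(g,\ 2\xi g+(b+g)^2+\mu)$ is curl-free. Write it as $(\gamma_x,\gamma_t)$ with $\gamma(0)=0$. Then $\|\nabla\gamma\|_*\le C\varepsilon$. Morrey's inequality, applied with the $L^4$-bound, gives $|\gamma|\le C\varepsilon L$ on $Q_L$.

Set
$$\psi:=\xi x+\xi^2t+\beta\zeta^2+\gamma .$$
On $Q_L$ we have $\psi_x=\xi+b+g$. By (9), for small $\theta$,
$$\psi_t=\psi_x^2+\mu,\qquad|\psi_x-\xi|\le\tfrac15 . \tag{10}$$
Since $\varepsilon L=\theta L^2/\tau$, (8) also gives, for small $\theta$,
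$$\operatorname{Re}\psi-h\ge C^{-1}L^2/\tau\quad\text{on }Q_L\setminus Q_{L/2}. \tag{11}$$
We now fix $\theta$. The right-hand side of (11) tends to infinity with $\tau$.

*Step 4: maxima for the corrected weight.* Let $m:=\max_{Q_L}Ne^{-\operatorname{Re}\psi}$, and let $\Sigma$ be the nonempty compact set of maximizers. Evaluation at $0$ gives $m\ge\frac14$. Since $N\le Ce^h$ by (4), estimate (11) shows that $\Sigma\subset Q_{L/2}$.

On $Q_L$ we have $|\phi|\le4me^{\operatorname{Re}\psi}$ and $\operatorname{Re}\psi_x\le-2$. Split the integral in (7) at $L$ and use (11) at $(L,t)$:
$$\int_x^{\tau(2-x_0)}|\phi|\,dy\le2me^{\operatorname{Re}\psi(x,t)}+e^{h(L,t)}\le6me^{\operatorname{Re}\psi(x,t)} .$$
Hence $|P\phi|\le10\varepsilon me^{\operatorname{Re}\psi}$ on $Q_L$.

Take $z_1\in\Sigma$, and put $\xi_1:=\psi_x(z_1)\in\mathcal K$ and $R:=\varepsilon^{-1/2}\le L/2$. For $z\in Q_R$, (10) and the Hölder bound for $\nabla\gamma$ give
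$$|\psi(z_1+z)-\psi(z_1)-\xi_1x-\xi_1^2t|\le C(\varepsilon R^{3/2}+R^2/\tau)\le\log2 .$$
So Lemma 4.1 applies to $\phi(z_1+\cdot)/N(z_1)$ and $\xi_1$. It shows that $z_1+Q_1\subset\mathcal G$ and that $N=|A|$ on $z_1+Q_1$.

On this square $\mu=\mu_0$. By (10), the $C^1$ function $D:=\log A-\psi$ therefore satisfies
$$D_t=(a_1+ia_2)D_x,\qquad a_1+ia_2:=A_x/A+\psi_x,$$
where $a_1,a_2$ are real and bounded, and $a_2\ge1$. Eliminating $\operatorname{Im}D$ gives, in the weak sense,
$$\operatorname{div}\left[\frac1{a_2}\begin{pmatrix}a_1^2+a_2^2&-a_1\\-a_1&1\end{pmatrix}\nabla\operatorname{Re}D\right]=0 .$$
This equation is uniformly elliptic, and $\operatorname{Re}D=\log(Ne^{-\operatorname{Re}\psi})$ has a maximum at $z_1$. By the strong maximum principle [15, Theorem 8.19], $\operatorname{Re}D$ is constant near $z_1$.

Thus $\Sigma$ is a nonempty subset of $\mathbb R^2$ that is both open and compact, a contradiction. ∎

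## 5. Stabilization with Time-Dependent Kernels

**Proposition 5.1.** *Let $|f|\le F$. For a sufficiently large absolute constant $K$, put*
$$\tau:=\begin{cases}K\big(1+\sqrt\lambda+\sqrt{M\log(2+M)}+(F\log(2+F))^{1/3}\big)&\text{if $f$ is real},\\[2pt] K\big(1+\sqrt\lambda+M^{2/3}+F^{2/5}\big)&\text{if $f$ is complex}.\end{cases}$$
*Then $\mathcal C_p(c,f)\le e^{35\tau}$.*

**Proof.** Extend $c$ and $f$ by zero to $1<x<2$. Consider the equation on $(0,2)$, with homogeneous Neumann conditions and a source $g$ supported in $1<x<2$. Norms in this proof are taken on $(0,2)$. Let $T:=41/\tau$.

*Step 1: observation of the adjoint state.* The adjoint equation on a time interval of length $T$ is
$$v_t+v_{xx}+cv+\int_x^2f(y,x,t)v(y,t)\,dy=0 .$$
Take final data in $L^1$. Reverse and translate time so that the interval becomes $I:=[-21/\tau,20/\tau]$, and extend evenly across $x=0$. The resulting function $\phi$ is continuous on $Z$ and satisfies
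$$|P\phi|\le\mathbf 1_{\{|x|<1\}}\Big(M|\phi|+F\int_{|x|}^1|\phi|\,dy\Big). \tag{12}$$

Let $B:=\max_{Z\cap\{x\ge3/2\}}(|\phi|+|\phi_x|)$. We claim that
$$\min_{|t|\le1/\tau}\|\phi[t]\|_1\le e^{9\tau}B+e^{-27\tau}\max_Z|\phi| . \tag{13}$$
By (5), $e^{-h}\le e^{8\tau}$ on $Z$, and $e^{-h}\le e^{-28\tau}$ when $|t|\ge19/\tau$. Also, $e^{-h}\ge e^{-\tau/10}$ when $x\ge0$ and $|t|\le1/\tau$.

In the real case, (6) holds for large $K$. Since $\phi$ is even and $h$ decreases in $x$, the maximum of $|\phi|e^{-h}$ is attained with $x\ge0$. Unless $\phi\equiv0$, Proposition 4.2 places it where $x>\frac32$ or $|t|>19/\tau$. This proves (13).

In the complex case we use the usual Carleman computation. The symmetric and antisymmetric parts of $e^{-h}Pe^h$ are
$$-\partial_x^2+h_t-h_x^2\qquad\text{and}\qquad\partial_t-2h_x\partial_x-h_{xx}.$$
Their commutator is $-4\tau\partial_x^2+4\tau h_x^2-h_{tt}\ge3\tau^3$. Hence every $u$ compactly supported inside $Z$ satisfies
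$$\tau^{3/2}\|e^{-h}u\|_{L^2(Z)}\le\|e^{-h}Pu\|_{L^2(Z)} .$$
Take $u:=\chi(4-2|x|)\chi(20-\tau|t|)\phi$. Since $h_x\le-\tau$, the terms from (12) contribute at most $(M+F/\tau)\|e^{-h}u\|_{L^2(Z)}$, and they are absorbed for large $K$. Derivatives of the cutoffs contribute at most $C\tau(e^{8\tau}B+e^{-28\tau}\max_Z|\phi|)$. This again proves (13).

After reflection at $x=2$, $\phi$ solves the heat equation for $1<x<3$. Interior estimates give $B\le e^\tau\|\phi\|_{L^1((1,2)\times I)}$. We apply the adjoint form of Lemma A.2 on both sides of (13) and obtain
$$\|\phi[20/\tau]\|_\infty\le e^{11\tau}\|\phi\|_{L^1((1,2)\times I)}+e^{-25\tau}\|\phi[-21/\tau]\|_1 . \tag{14}$$

*Step 2: the control.* On $[0,T]$, the state and the adjoint state satisfy
$$\int w[T]v[T]=\int w[0]v[0]+\iint gv .$$
Consider the functional $(v|_{(1,2)\times(0,T)},v[T])\mapsto\int w[0]v[0]$. By (14) and the Hahn–Banach theorem, it is represented by a pair $(-g,r)$ with
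$$\|g\|_\infty\le e^{11\tau}\|w[0]\|_1,\qquad\|r\|_\infty\le e^{-25\tau}\|w[0]\|_1 .$$
With this source, $w[T]=r$. Using Lemma A.2 and $\lambda T\le21\tau$, we get
$$\|w[T]\|_p\le2e^{-25\tau}\|w[0]\|_p\le e^{-\lambda T}\|w[0]\|_p,\qquad\sup_{0\le t\le T}\|w[t]\|_p\le e^{13\tau}\|w[0]\|_p .$$

Extend $w_0$ evenly about $x=1$, and repeat the construction on each interval $[jT,(j+1)T]$. The initial state is Lipschitz and the source is bounded, so $U:=w_x(1,\cdot)$ is locally bounded. For $x\le1$, the Volterra term involves only $y\le1$. Hence the restriction of $w$ to $(0,1)$ solves (2), and it satisfies (1) with $\mathcal C=2e^{34\tau}$. ∎

## 6. Lower Bounds and Proof of the Main Result

We first reduce the lower bounds to a differential inequality.

**Lemma 6.1.** *Let $\tau$ be sufficiently large in terms of $M$ and $\lambda$, and let $1\le B\le\tau^4$. Let $\phi$ be smooth on $[0,1]\times\mathbb R$, periodic in $t$, and zero near $x=0$. Assume that*

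*(a) $\int_x^1|\phi|\,dy>0$ and $|P\phi|+|\phi|\le B\int_x^1|\phi|\,dy$ for $x\le\frac78$;*

*(b) $|\phi|+|\phi_x|\le e^{-\tau/3}$ for $x\ge\frac34$;*

*(c) $\int_0^{3/4}|\phi(x,0)|\,dx\ge\tau^{-2}$.*

*Then there is a kernel with $|f|\le2(1+M)B$ and $\mathcal C_p(c,f)\ge e^{\tau/4}$ for all $p$. It is as smooth as $c$, real if $\phi$ is real, and time-independent if $\phi$ and $c$ are.*

**Proof.** Let $v(x,t):=\phi(x,-t)$, $r:=v_t+v_{xx}+cv$ and $\omega(x):=\chi(7-8x)$. Put $s:=\bar v/\sqrt{|v|^2+\delta}$. By periodicity and compactness, we can choose $\delta>0$ so that $\int_y^1sv\ge\frac12\int_y^1|v|$ for all $y\le\frac78$ and all $t$. Define
$$f(x,y,t):=-\frac{\omega(y)\,r(y,t)\,s(x,t)}{\int_y^1(sv)(x',t)\,dx'},$$
with $f=0$ for $y\ge\frac78$. By (a), $|f|\le2(1+M)B$. Also, $\int_y^1f(x,y,t)v(x,t)\,dx=-\omega r$.

For any solution of (2), with any control, we therefore have
$$\frac d{dt}\int_0^1w\,\omega v\,dy=\int_0^1w\Big(2\omega'v_y+\omega''v-\int_y^1f(x,y,t)(1-\omega(x))v(x,t)\,dx\Big)dy .$$
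By (b), the bracket is bounded by $C(1+M)Be^{-\tau/3}$.

By (c), there is $w_0\in C_c^\infty(0,\frac34)$ with $|w_0|\le1$ and $|\int w_0v[0]|\ge\frac12\tau^{-2}$. Suppose (1) holds for this initial state. Since $v$ is bounded and $\|w[t]\|_1\le\|w[t]\|_p$, integration over $t>0$ gives
$$\tfrac12\tau^{-2}\le C(1+M)Be^{-\tau/3}\,\mathcal C/\lambda .$$
Hence $\mathcal C\ge e^{\tau/4}$ for large $\tau$. ∎

**Proposition 6.2.** *Let $\tau=n^2$, where $n$ is a sufficiently large integer. The assumptions on $\phi$ in Lemma 6.1 are satisfied by*

*(i) a real time-independent function, with $B=C\tau^3$;*

*(ii) a real function, with $B=C\tau^3/\log\tau$;*

*(iii) a complex function, with $B=C\tau^{5/2}$.*

**Proof.** For (i), take $\phi:=\chi(\tau x)e^{-\tau x}$. Then $|\phi''|+|\phi|\le C\tau^2e^{-\tau x}$, while $\int_x^1\phi\ge e^{-\tau x}/(C\tau)$ for $x\le\frac78$. Conditions (a)–(c) follow.

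For (ii) and (iii), given an integer $1\le j_0\le n$, put
$$\nu:=2n^3,\qquad\kappa(x):=\tau\sqrt{x+j_0/n},\qquad\vartheta(x):=\int_0^x\kappa,\qquad\kappa_0:=\kappa(0).$$
Then $2\kappa^2=\nu(nx+j_0)$ and $\vartheta(\frac34)\ge0.43\tau$. We work on the cells $j\le nx\le j+1$, $0\le j<n$.

*Proof of (ii).* Take $j_0:=\lceil n/\log\tau\rceil$. Then $\kappa_0^2\asymp\tau^2/\log\tau$ and $\kappa_0\le\kappa\le2\tau$.

*Step 1: the amplitude.* In cell $j$, let
$$A:=1-\chi(nx-j)+\chi(nx-j)e^{-i\nu t}.$$
Its zeros $(x_*,t_*)$ are given by $nx_*=j+\frac12$ and $\nu t_*\in\pi+2\pi\mathbb Z$. Relative to the nearest zero, write
$$X:=x-x_*,\qquad Y:=t-t_*,\qquad\rho:=\sqrt{X^2+\tau^2Y^2}.$$
From $|A|^2=(1-2\chi)^2+4\chi(1-\chi)\sin^2(\nu Y/2)$ and $\nu=2n\tau$, we get
$$|A|\asymp n\rho,\qquad|A_x|\le Cn,\qquad|A_{xx}|\le Cn^2,\qquad|A_t|\le\nu . \tag{15}$$

*Step 2: the phase.* Let $\kappa_*:=\kappa(x_*)$, $\xi_*:=(-1+i)\kappa_*$ and $\rho_0:=\tau^{-0.7}$. Define
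$$q:=\xi_*+2\kappa_*\,\chi\Big(\frac{10\log(1/\rho)}{\log\tau}-6\Big),\qquad\gamma:=(q-\xi_*)X+(q^2-\xi_*^2)Y .$$
Thus $\operatorname{Im}q=\kappa_*$ and $|\operatorname{Re}q|\le\kappa_*$ everywhere. For $\rho\ge\tau^{-0.6}$ we have $q=\xi_*$ and $\gamma=0$. For $\rho\le\rho_0$ we have $q=(1+i)\kappa_*$. In particular, $\gamma$ is smooth, is supported in disjoint neighborhoods of the zeros, and satisfies $|\gamma|\le C\tau^{0.4}$.

Set
$$\psi:=(-1+i)\vartheta-i\nu(j_0+j)t+\gamma,\qquad\Phi:=Ae^\psi,\qquad\phi:=\chi(\kappa_0x)\operatorname{Re}\Phi .$$
The formulas for $\Phi$ in adjacent cells agree near their common end. So $\phi$ is smooth, $2\pi/\nu$-periodic, and zero near $x=0$.

We have $|X+2qY|\le C\rho$ and $|q_x|+\tau^{-1}|q_t|\le C\kappa_*/(\rho\log\tau)$. The derivatives of $q$ vanish for $\rho\le\rho_0$, so $|\gamma_{xx}|\le C\tau/\rho_0$. Within a cell,
$$|\kappa-\kappa_*|\le C\kappa_*/j_0,\qquad\xi_*^2=-i\nu(j_0+j+\tfrac12).$$
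Therefore
$$\psi_x=q+O\Big(\frac{\kappa_*}{\log\tau}\Big),\qquad\psi_t=q^2+O\Big(\frac{\tau^2}{\log\tau}\Big),\qquad\psi_{xx}=O(\tau^{1.7}). \tag{16}$$
Together with $\operatorname{Re}\psi\le-\vartheta+C\tau^{0.4}$, these bounds give (b).

Since
$$e^{-\psi}P\Phi=A(\psi_t-\psi_x^2-\psi_{xx})+A_t-2\psi_xA_x-A_{xx},$$
estimates (15) and (16) also give
$$|P\Phi|+|\Phi|\le Ce^{\operatorname{Re}\psi}\Big(\frac{\tau^2}{\log\tau}|A|+\tau^{3/2}\Big). \tag{17}$$

*Step 3: the Volterra integral.* Fix $t$. Call $x'\in[1/\kappa_0,\frac{15}{16}]$ *regular* if $\rho(x',t)\ge\rho_0/4$. At a regular point, (15) gives $|A|\ge\tau^{-0.2}/C$. Hence the term $\tau^{3/2}$ in (17) is dominated by the other term there.

For regular $x'$, consider the interval $J:=[x',x'+4/\kappa(x')]$. On $J$ we have $\rho\ge\rho_0/8$, so $|A_x/A|\le C\tau^{0.7}=o(\kappa_0)$. By (16), $\Phi_x/\Phi$ has imaginary part $(1+o(1))\kappa(x')$ and modulus at most $2\kappa(x')$ on $J$. Thus $\arg\Phi$ increases by more than $\pi$ on $J$, while $|\Phi|$ changes by a bounded factor. It follows that
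$$\int_J|\phi|\,dy\ge\frac{|\Phi(x',t)|}{C\tau}. \tag{18}$$

We claim that for every $x\le\frac78$ there is a regular $x'\ge x$ with
$$(|P\phi|+|\phi|)(x,t)\le C\frac{\tau^2}{\log\tau}|\Phi(x',t)| . \tag{19}$$
There are three cases.

- If $x$ is regular, take $x'=x$ and use (17).
- If $\rho(x,t)<\rho_0/4$, take $x'=x+\rho_0/2$, which is regular. The segment from $x$ to $x'$ lies in $\{\rho\le\rho_0\}$, where $\operatorname{Re}\psi_x>0$ by (16). Also $|A(x,t)|\le C|A(x',t)|$. So (17) gives (19).
- If $x<1/\kappa_0$, take $x'=1/\kappa_0$. On $[0,x']$ we have $A=1$, $\gamma=0$ and $|\Phi|\asymp1$. Direct differentiation gives $|P\phi|+|\phi|\le C\kappa_0^2$, which is (19).

Estimates (18) and (19) prove (a). Estimate (18) at $x'=1/\kappa_0$ proves (c).

*Proof of (iii).* Take $j_0:=1$, so that $\kappa_0=\tau^{3/4}$. As in [7], we alternate the sign of the frequency. Let
$$E_j:=\exp\big(-\vartheta+(-1)^ji(\vartheta-(j+1)\nu t)\big).$$
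In cell $j$, put
$$\Phi:=(1-\chi(nx-j))E_j+\chi(nx-j)E_{j+1},\qquad\phi:=\chi(\kappa_0x)\Phi .$$
For $|nx-j|\le1$ we have $|PE_j|\le C(\nu+\kappa')e^{-\vartheta}$. The quantities $\nu$, $\kappa'$, $n\kappa$, $n^2$ and $\kappa_0^2$ are all $O(\tau^{3/2})$. Hence
$$|P\phi|+|\phi|\le C\tau^{3/2}e^{-\vartheta}.$$

Fix $t$ and $x\le\frac78$. Let $J$ be the interval starting at $\max\{x,1/\kappa_0\}$ on which $\vartheta$ increases by $\pi$. Its length is $o(1/n)$, so on $J$,
$$e^{\vartheta}\phi=ae^{i\vartheta}+be^{-i\vartheta}+o(1)$$
with constants satisfying $|a|+|b|=1$. The mean of $|a+be^{-2i\vartheta}|$ over a period is at least $\max\{|a|,|b|\}\ge\frac12$. Therefore $\int_J|\phi|\,dy\ge e^{-\vartheta(x)}/(C\tau)$. This gives (a) and (c). Condition (b) follows from $\vartheta(\frac34)\ge0.43\tau$. ∎

**Proof of Theorem 2.1.** The upper bounds, and (3), follow from Propositions 3.1 and 5.1.

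For the lower bounds in (ii) and (iii), choose the largest $n$ in Proposition 6.2 for which $2(1+M)B\le F$. Then $\tau\asymp(F\log F)^{1/3}$ and $\tau\asymp F^{2/5}$, respectively, with constants depending on $M$. Lemma 6.1 gives the result.

For (i), multiply a solution by $\exp(-\int_0^t(c_2+M))\le1$. This replaces $c$ by $c_1-M$ and preserves (1). Hence $\mathcal C_p(c,f)\ge\mathcal C_p(c_1-M,f)$. Now apply Lemma 6.1, with $2M$ in place of $M$, to Proposition 6.2(i) with $\tau\asymp F^{1/3}$. The resulting kernel is real, time-independent and $C^1$. ∎

**Remark 6.1.** For $c=0$, the kernel constructed for (ii) is smooth and time-periodic. The proof of Lemma 6.1 tolerates sufficiently small uniform changes of $f$. So the kernel can be taken to be a polynomial in $(x,y)$ and a trigonometric polynomial in $t$, with degrees depending on $F$. Membership in a Gevrey class therefore does not by itself remove the logarithm.

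## 7. Conclusion

In the setting of [1], the overshoot bound $e^{O(F)}$ improves to $e^{O(F^{1/3})}$ with the same feedback, and no control improves this order in the worst case. When a real kernel varies in time, the optimal exponent grows by exactly a factor of order $(\log F)^{1/3}$. The exponent $F^{2/5}$ given by Carleman estimates is optimal for complex kernels. These statements hold in every $L^p$-norm, $1\le p\le\infty$. The leading constants in the three exponents are not determined here.

## Appendix

### A.1. A fundamental solution adapted to $e_\xi$

Green's functions of the following kind are classical in inverse scattering for the heat operator [16].

**Lemma A.1.** *For $\xi\in\mathcal K$, the operator $P$ has a real fundamental solution $G$, locally integrable uniformly in $\xi$, such that for $|z|\ge1$ and $t\ne0$,*
$$G=\operatorname{Re}(e_\xi E)+O(|e_\xi|\,|z|^{-3}),\qquad E:=\frac i\pi\Big(\frac1\zeta+\frac{2t}{\zeta^3}\Big).$$

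**Proof.** Let $\Gamma$ be the heat kernel, extended by zero to $t<0$. Put
$$G:=\Gamma-\frac1{2\pi i}\int_{\bar\xi}^\xi e_\eta\,d\eta .$$
The subtracted term is a real entire solution of the heat equation.

For $t>0$, $\Gamma$ is the integral of $e_\eta/(2\pi i)$ over the whole vertical line through $\xi$. So $G$ is an integral over two vertical rays for $t>0$, and over the segment $[\bar\xi,\xi]$ for $t<0$. On either contour,
$$|e_\eta|\le|e_\xi|\exp\big(-2|t|\operatorname{dist}(\eta,\{\xi,\bar\xi\})\big),\qquad\text{so}\qquad\int|e_\eta|\,|d\eta|\le|e_\xi|/|t| .$$

With $d:=x+2\eta t$, we have
$$e_\eta=\partial_\eta\Big[e_\eta\Big(\frac1d+\frac{2t}{d^3}\Big)\Big]+\frac{12t^2}{d^4}e_\eta .$$
The endpoints $\xi,\bar\xi$ contribute $\operatorname{Re}(e_\xi E)$. Where $|d|\ge|z|/C$, the last term contributes $O(|e_\xi||z|^{-3})$.

This lower bound on $|d|$ holds on the whole contour, except possibly when $t<0$, $|x|<32|t|$ and $|\operatorname{Im}\eta|<1$. In that case, integrate by parts only over $|\operatorname{Im}\eta|\ge1$. The omitted segment and the two new endpoints contribute $O(|e_\xi|e^{-2|t|})$. This suffices, because $|t|\asymp|z|$ there. ∎

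### A.2. Growth of the free evolution

**Lemma A.2.** *Let $S(t,s)$ be the evolution operator of the Neumann problem on $(0,2)$ in Section 5, with $g=0$. Let $\sigma:=1+M^{1/2}+F^{1/3}$, and suppose that $\tau/\sigma$ exceeds a sufficiently large absolute constant. Then*
$$\|S(t,s)\|_{L^p\to L^p}\le e^\tau\quad\text{for }0\le t-s\le\tfrac{41}\tau,$$
$$\|S(t,s)\|_{L^1\to L^\infty}\le e^\tau\quad\text{for }\tfrac1\tau\le t-s\le\tfrac{41}\tau .$$

**Proof.** Use the norm $\|e^{-\sigma x}w\|_p$. By the method of images and Schur's test, the Neumann heat semigroup has norm at most $\int_{\mathbb R}\Gamma(x,t)e^{\sigma|x|}dx\le2e^{\sigma^2t}$. The lower-order terms have norm at most $M+F/\sigma\le2\sigma^2$. Gronwall's inequality then gives, in the unweighted norm,
$$\|S(t,s)\|_{L^p\to L^p}\le2e^{2\sigma+5\sigma^2(t-s)}\le e^{\tau/2}.$$

For $t\le1$, the heat semigroup maps $L^1$ to $L^\infty$ with norm at most $Ct^{-1/2}$. Duhamel's formula therefore gives
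$$\|S(t,s)\|_{L^1\to L^\infty}\le C\tau^{1/2}+C(M+F)e^{\tau/2}\le e^\tau .\qquad∎$$
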